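# Radius Thresholds of Every Order for Local Sampling on a Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract:** Many Manifold Learning algorithms begin by collecting the sample points that fall into a small Euclidean ball. For a sample of size $N$ from a $q$-dimensional manifold in $\mathbb R^p$, Yanovich (2016) proved that the number of points in a ball of radius $\varepsilon$, centered at its flat-space value, is asymptotically normal if $N\varepsilon^q\to\infty$ and $N\varepsilon^{q+4}\to0$. We study how far the last condition can be relaxed at all points of the manifold at once. For every $k\ge2$ and $q\ge3$ we construct an analytic single-chart manifold of codimension $k-1$, with uniform measure, on which the necessary and sufficient condition is $N\varepsilon^{q+4k}\to0$. With uniform measure this is impossible for $q\le2$. With a nonuniform density we obtain it for every $q$. For $q\ge6$ we also construct closed homogeneous examples of codimension $4k+4$. The codimension has to grow: for fixed $q$ and $p$, smooth manifolds with smooth positive densities give only finitely many values of $k$. This upper bound is not explicit.

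**Keywords:** Manifold Learning, Central Limit Theorem, Extrinsic Balls, Asymptotic Expansions

## Introduction

High-dimensional data are often modeled as a random sample from a manifold of small dimension $q$ in $\mathbb R^p$. Algorithms built on this model treat the part of the manifold inside a ball of radius $\varepsilon$ as a flat disk with constant density. A larger ball holds more points, but its curvature and the variation of the density eventually become statistically visible. The radius at which this happens limits the size of a usable neighborhood.

The simplest local statistic is the number of sample points in the ball. Yanovich (2016, Theorem 3) showed that it obeys the central limit theorem of the flat model under his assumption P3, which is $N\varepsilon^{q+4}\to0$. The same condition appears for Gaussian kernels in Bae and Polonik (2026, Corollary 4.2). It comes from a relative bias of order $\varepsilon^2$ with a known coefficient (Karp and Pinsky, 1989; Hein *et al*., 2007; arXiv:2612.38040), and it is necessary wherever that coefficient is nonzero. Bias can be reduced by changing the kernel (Berenfeld and Hoffmann, 2019). Here the statistic stays fixed, and we ask which conditions the data themselves can put in place of P3.

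The opposite extreme is studied in geometric measure theory. Small balls have exactly Euclidean volume on a plane, on a round two-dimensional sphere and on the three-dimensional light cone (Kowalski and Preiss, 1987). See Nimer (2016) and Engelstein and Guillén-Mola (2025) for later work on such locally uniform measures. For curves and surfaces with uniform measure, the vanishing of the first coefficient already removes the whole bias. The second coefficient for surfaces in $\mathbb R^3$ is given by O'Hara (2020). Laurain and Petrache (2019) showed that a curve has constant curvatures once finitely many coefficients, their number depending on $p$, are constant.

High-order cancellation has been investigated for geodesic balls. Gray and Vanhecke (1979) and Kowalski (1980) cancelled the first several volume coefficients by taking products of homogeneous spaces, at the cost of increasing the dimension. For Euclidean balls, we know of no earlier examples in which the bias has arbitrarily high finite order at every point while $q$ stays fixed. The present paper constructs such examples and proves that $p$ must then tend to infinity.

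Section Results Description explains the results informally. Sections Data Model and Main Results give the assumptions and statements. The tools are collected in Section Some Definitions and Lemmas and applied in Section Proof of Main Theorems. Section Conclusion lists open questions. Appendix A states the classical results we use, and Appendix B proves the lemmas.

## Results Description

### Data Model

The manifold and the density are smooth, so the relative bias of the count has an expansion in even powers of $\varepsilon$. If the first term that does not vanish identically is $\varepsilon^{2k}$, we call $k$ the order. The central limit theorem then holds at all points exactly when $N\varepsilon^{q+4k}\to0$. Thus a neighborhood may contain $o(N^{4k/(q+4k)})$ points, whereas P3 allows $o(N^{4/(q+4)})$.

Cancellation at one point is easily arranged by adjusting the density. Cancellation at all points is a system of $k-1$ nonlinear differential equations.

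### Main Results

Theorem 1 shows that finite orders are bounded in each ambient dimension. Theorem 2 shows that this bound grows at least linearly with the codimension, within the model of Yanovich (2016). Theorem 3 realizes every order on closed manifolds, including $S^4\times S^1\times S^1$. So the possible thresholds depend on the ambient dimension, although P3 involves only $q$.

Theorem 1 follows from the basis theorem of differential algebra. For Theorem 2, rotation reduces a three-dimensional manifold to a curve with a density. The equations then prescribe the Gram matrix of the derivatives of the curve, and we make this matrix positive semidefinite of the required rank. For Theorem 3, the volume deficit of $S^4$ is compensated by two closed curves. Their existence is a moment problem, which we solve using the univalence of the inverse error function.

## Data Model

A *pair* $(\mathbb X,\mu)$ is assumed to satisfy:

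- D1. $\mathbb X\subset\mathbb R^p$ is a connected embedded $C^\infty$ submanifold without boundary, of dimension $1\le q<p$. It need not be compact.
- D2. $\mu$ is a probability measure on $\mathbb X$ with a positive $C^\infty$ density $p_\mu$ with respect to Riemannian volume.

A pair is *uniform* if $p_\mu$ is constant and *analytic* if $\mathbb X$ and $p_\mu$ are real analytic. It is *closed* if $\mathbb X$ is compact. It is *homogeneous* if the isometries of $\mathbb R^p$ preserving it act transitively on $\mathbb X$.

A pair is *single-chart* if it satisfies assumptions M1–M8 and S1–S3 of Yanovich (2016). These require one bounded chart with uniformly nondegenerate Jacobian and bounded derivatives up to order three, positive reach and geodesic convexity. They also require a density bounded away from zero and infinity, with two bounded derivatives. As the chart is open, the conditions on reach and support are read for the closure of $\mathbb X$.

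*Note 1.* Restricting any pair to a sufficiently small geodesic ball and renormalizing gives a single-chart pair. Indeed, such a ball is geodesically convex and is covered by the exponential chart. Its closure is a compact smooth submanifold with boundary, which gives positive reach and all the bounds.

The sample $X_1,\dots,X_N$ is i.i.d. with law $\mu$. The radius $\varepsilon=\varepsilon(N)$ always satisfies:

- P1. $\varepsilon\to0$.
- P2. $N\varepsilon^q\to\infty$.

## Main Results

Let $B_\varepsilon(X)=\{Y\in\mathbb X:\|Y-X\|<\varepsilon\}$, and let $N_\varepsilon(X)$ count the sample points in this set. With $V_q$ the volume of the unit ball in $\mathbb R^q$, put

$$Z_N(X)=\frac{N_\varepsilon(X)-N\varepsilon^qV_q\,p_\mu(X)}{\sqrt{N\varepsilon^qV_q\,p_\mu(X)}}.$$

We say that *the CLT holds at $X$* if $Z_N(X)$ converges in law to the standard normal distribution. By Lemma 1 below, there is an asymptotic expansion

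$$\frac{\mu(B_\varepsilon(X))}{V_q\varepsilon^qp_\mu(X)}\sim1+\sum_{j\ge1}b_j(X)\varepsilon^{2j}.\tag{1}$$

The *order* of the pair is the least $k$ with $b_k\not\equiv0$, or infinity if there is none. The order $k$ is *strict* if $b_k$ vanishes nowhere.

**Theorem 1 (finitely many thresholds in each ambient dimension).** For all $1\le q<p$ there is an integer $K$ such that every $q$-dimensional pair in $\mathbb R^p$ satisfies one of the following alternatives.

(a) Its order is some $k\le K$. Under P1–P2, the CLT holds at every point if and only if $N\varepsilon^{q+4k}\to0$.

(b) Its order is infinite. Under P1–P2, the CLT holds at every point provided $N\varepsilon^A\to0$ for some $A>0$. For an analytic pair, P1–P2 alone suffice.

**Theorem 2 (every threshold occurs).** Let $p>q$. An analytic single-chart pair of dimension $q$ in $\mathbb R^p$ with strict order $k$ exists:

(a) with uniform measure, whenever $q\ge3$ and $1\le k\le p-q+1$;

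(b) with a suitable density, whenever $q\ge1$ and $1\le k\le p-q+2$.

At each point of these pairs, under P1–P2, the CLT holds if and only if $N\varepsilon^{q+4k}\to0$.

**Theorem 3 (closed manifolds).** Let $q\ge6$ and $k\ge1$. Every sufficiently small vector in $\mathbb R^k$ is the vector $(b_1,\dots,b_k)$ of a closed, homogeneous, analytic, uniform pair of dimension $q$ in $\mathbb R^{q+4k+4}$. The manifold is diffeomorphic to $S^4\times S^1\times S^1$ if $q=6$, and to $S^4\times S^1\times S^1\times S^{q-6}$ if $q>6$. In particular, there is such a pair on which, at each point and under P1–P2, the CLT holds if and only if $N\varepsilon^{q+4k}\to0$.

*Note 2.* Let $II$ be the second fundamental form and $H$ its trace. The known first coefficient is

$$b_1=\frac{\Delta p_\mu}{2(q+2)p_\mu}+\frac{2\|II\|^2-\|H\|^2}{8(q+2)}$$

(Karp and Pinsky, 1989, for constant density; arXiv:2612.38040, Theorem 6, in general). The second numerator is the squared curvature when $q=1$, and twice the squared norm of the trace-free part of $II$ when $q=2$. Hence a uniform pair with $q\le2$ and $b_1\equiv0$ is a piece of a line, a plane or a round sphere, and has infinite order. This is the argument of Kowalski and Preiss (1987) and Nimer (2016). It shows that the condition $q\ge3$ in Theorem 2(a) is sharp.

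Let $K(q,p)$ be the largest finite order of a $q$-dimensional pair in $\mathbb R^p$. Define $K_0(q,p)$ in the same way for uniform pairs. Theorems 1 and 2 and Note 2 give the following.

**Corollary 1.** For $p>q$,

$$p-q+2\le K(q,p)<\infty.$$

Moreover, $K_0(q,p)=1$ for $q\le2$, and $p-q+1\le K_0(q,p)<\infty$ for $q\ge3$.

In geometric terms, the identical vanishing of finitely many coefficients forces an analytic submanifold of $\mathbb R^p$ to have exactly Euclidean small-ball volumes. For $q\ge3$, the first $p-q$ coefficients are not enough.

## Some Definitions and Lemmas

### Gaussian Transform

Put

$$u(X,t)=\frac1{(2\pi t)^{q/2}p_\mu(X)}\int_{\mathbb X}e^{-\|Y-X\|^2/(2t)}\,d\mu(Y).$$

For a product of pairs, Fubini's theorem gives

$$u_{\mathbb X\times\mathbb Y}((X,Y),t)=u_{\mathbb X}(X,t)\,u_{\mathbb Y}(Y,t).\tag{2}$$

This way of handling products goes back to Gray and Vanhecke (1979). Expansions of $u$ are standard; see Liou and Lu (2025).

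**Lemma 1.** (a) Expansion (1) exists and depends only on the germ of the pair at $X$, up to normalization of $\mu$. For analytic pairs it converges to the left side for small $\varepsilon$.

(b) As $t\to0$, $u(X,t)\sim1+\sum_{j\ge1}u_j(X)t^j$, where
$$u_j=(q+2)(q+4)\cdots(q+2j)\,b_j.$$

(c) Let $f$ be a local parameterization in which $\mu=w(x)\,dx$, and let $g=(Df)^TDf$. For some integer $n_j$, the function $Q_j=w(\det g)^{n_j}u_j$ is a polynomial with rational coefficients in $w$, $f$ and their partial derivatives. This polynomial depends only on $j,q,p$.

**Lemma 2.** Under P1–P2, the CLT holds at $X$ if and only if

$$\sqrt{N\varepsilon^q}\left(\frac{\mu(B_\varepsilon(X))}{V_q\varepsilon^qp_\mu(X)}-1\right)\to0.$$

### Weighted Curves

A *weighted curve* $(\Gamma,r)$ is a one-dimensional pair with unit-speed parameterization $\Gamma(s)$ and density proportional to $r(s)>0$. The next lemma rests on Archimedes' theorem, which Nimer (2016) identified as the mechanism behind the light cone.

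**Lemma 3.** Let $\Gamma=(r,\gamma)$ be an embedded unit-speed arc of finite length in $\mathbb R\times\mathbb R^m$, with $\inf r>0$. Give the manifold

$$\{(r(s)\omega,\gamma(s)):\omega\in S^2\}\subset\mathbb R^{m+3}$$

the uniform measure. Its coefficients $u_j$ at $(r(s)\omega,\gamma(s))$ equal those of the weighted curve $(\Gamma,r)$ at $s$.

For any weighted curve, write

$$g_n=\|\Gamma^{(n)}\|^2,\qquad \rho_i=r^{(i)}/r.$$

Assign weight $i$ to $\rho_i$. A polynomial has weight $w$ if all its monomials do. Since $\rho_i'=\rho_{i+1}-\rho_1\rho_i$, differentiation raises the weight by one.

The following triangular structure is a weighted version of the one used by Laurain and Petrache (2019).

**Lemma 4.** There are universal polynomials $F_n$ of weight $2n-2$ in $\rho_1,\rho_2,\dots$, with $F_1=1$ and $F_2=-4\rho_2$, that have the following property. If a weighted curve has $g_n\equiv F_n$ for all $n\le j$, then

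$$b_j=\frac{(-1)^{j+1}}{(2j+2)!}\,(g_{j+1}-F_{j+1}).$$

For $n\ge2$, define the number $J_n$ by

$$F_n=-J_n\rho_{2n-2}+(\text{monomials with at least two factors}).\tag{3}$$

**Lemma 5.** For all $n\ge2$, we have $J_n>0$ and $J_{n+1}>J_n/2$.

The first inequality allows us to solve as many equations $b_j=0$ as we wish. The second lets us ensure that the next equation fails.

**Lemma 6.** (a) For every $m\ge1$ there is an analytic weighted arc $(\Gamma,r)$ in $\mathbb R^{m+1}$ of strict order $m+1$, such that $r$ is the first coordinate of $\Gamma$.

(b) For every $m\ge2$ there is an analytic weighted arc in $\mathbb R^m$ of strict order $m+1$.

### Closed Curves

**Lemma 7.** Let $k\ge1$, and let $u^*\in\mathbb R^k$ consist of the coefficients of $t,\dots,t^k$ in $(1-t)^{-1/2}$. Every vector sufficiently close to $u^*$ is the vector $(u_1,\dots,u_k)$ of a closed homogeneous analytic curve in $\mathbb R^{2k+2}$ with uniform measure.

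## Proof of Main Theorems

**Proof of Theorem 1.** Regard the $Q_j$ of Lemma 1(c) as differential polynomials over $\mathbb Q$ in the $p+1$ unknowns $f_1,\dots,f_p,w$, with $q$ derivations. By the Ritt–Raudenbush theorem (Appendix A), there is $K$ such that every $Q_j$ has a power in the differential ideal generated by $Q_1,\dots,Q_K$. This $K$ depends only on $q$ and $p$.

Suppose that a pair has $b_1\equiv\dots\equiv b_K\equiv0$. In each chart, $Q_1,\dots,Q_K$ then vanish identically, together with all their derivatives. Hence every $Q_j$ vanishes. Since $w$ and $\det g$ are positive, the order is infinite.

For a pair of finite order $k$, the expression in Lemma 2 equals

$$\sqrt{N\varepsilon^{q+4k}}\,\bigl(b_k(X)+o(1)\bigr).\tag{4}$$

This proves (a). For infinite order, the expression is $O(\sqrt{N\varepsilon^A})$ for every $A$. In the analytic case it is zero for large $N$, by Lemma 1(a). This proves (b). ∎

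**Proof of Theorem 2.** By (2) and Lemma 1(b), taking the product with an open flat cube preserves strict order. It also preserves codimension. Inclusion in a larger Euclidean space changes no coefficient, and neither does the restriction in Note 1. So it suffices to find analytic examples whose dimension and codimension do not exceed the required ones.

For $k=1$, take an arc of the unit circle with uniform measure. It has $b_1=1/24$.

For part (a) with $k\ge2$, apply Lemma 3 to a short piece of the arc from Lemma 6(a) with $m=k-1$. The result is a uniform three-dimensional pair of codimension $k-1$ and strict order $k$.

For part (b) with $k=2$, use the plane arc from Lemma 6(a) with $m=1$. For $k\ge3$, use Lemma 6(b) with $m=k-1$. That arc has codimension $k-2$.

The assertion about the CLT follows from (4). ∎

**Proof of Theorem 3.** On the unit sphere $S^4$, a Euclidean ball of radius $\varepsilon\le2$ cuts out a cap of height $\varepsilon^2/2$. Its volume is

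$$2\pi^2\int_0^{\varepsilon^2/2}x(2-x)\,dx=V_4\varepsilon^4\left(1-\frac{\varepsilon^2}6\right).$$

By Lemma 1(b), the series $u$ of this sphere is $1-t$.

For $q>6$, let $v(t)$ be the series of the unit sphere $S^{q-6}$. The sphere of radius $L$ then has series $v(t/L^2)$. For $q=6$, put $v=1$ and omit this sphere below.

Given the desired $b_1,\dots,b_k$, put $c_j=(q+2)\cdots(q+2j)b_j$ and form the power series

$$\left(\frac{1+c_1t+\dots+c_kt^k}{(1-t)\,v(t/L^2)}\right)^{1/2}.\tag{5}$$

As $(b_1,\dots,b_k)\to0$ and $L\to\infty$, its coefficients of $t,\dots,t^k$ tend to $u^*$. So for small $b_j$ and large $L$, Lemma 7 gives a closed curve $\mathcal C\subset\mathbb R^{2k+2}$ whose series agrees with (5) through degree $k$. Set

$$\mathbb X=S^4\times\mathcal C\times\mathcal C\times(L\,S^{q-6}).$$

This manifold is closed, analytic and homogeneous. Its ambient dimension is at most $5+(4k+4)+(q-5)=q+4k+4$. By (2), its series is $1+\sum_{j\le k}c_jt^j+O(t^{k+1})$, as required.

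For the last assertion, choose $b_1=\dots=b_{k-1}=0$ and a small $b_k\ne0$, and apply (4). ∎

## Conclusion

Every condition $N\varepsilon^{q+4k}\to0$ is the exact threshold of the central limit theorem on some analytic single-chart manifold. With uniform measure, this holds in every dimension $q\ge3$ and in no smaller dimension. Closed examples exist for $q\ge6$. Codimension linear in $k$ suffices, and for fixed $q$ no bounded codimension does.

Two questions are left open. The proof of Theorem 1 gives no numerical bound, and we do not know whether $K(q,p)$ grows only linearly in $p$. We also do not know whether closed pairs of dimension three, four or five can have arbitrarily large finite order.

## Appendix A. Results from Algebra and Analysis

### Ritt–Raudenbush Basis Theorem

Consider differential polynomials over $\mathbb Q$ in finitely many unknowns, with finitely many commuting derivations. Every set $\mathcal S$ of them has a finite subset $\mathcal S_0$ such that each element of $\mathcal S$ has a power in the ideal generated by $\mathcal S_0$ and all its derivatives (Ritt, 1950; Kolchin, 1973, Chapter III).

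### Nevanlinna Representation

Let $a>0$. Suppose that $W$ is holomorphic on $\mathbb C\setminus[a,\infty)$, is real on $(-\infty,a)$ and maps the upper half-plane into itself. Then

$$W(x)=\alpha+\beta x+\int_{[a,\infty)}\left(\frac1{\tau-x}-\frac\tau{1+\tau^2}\right)d\omega(\tau),$$

where $\alpha\in\mathbb R$, $\beta\ge0$, and $\omega$ is a nonnegative measure with $\int(1+\tau^2)^{-1}d\omega<\infty$ (Donoghue, 1974, Chapter II). Let $\nu$ be the image of $\tau^{-2}d\omega$ under $\lambda=1/\tau$, plus an atom of mass $\beta$ at zero. Then $\nu$ has total mass $W'(0)$, and

$$W(x)-W(0)=\int_{[0,1/a]}\frac x{1-\lambda x}\,d\nu(\lambda).\tag{6}$$

### Error Function

Let $\Phi(z)=\int_0^ze^{-x^2/2}dx$. As $z\to\infty$, uniformly in $\operatorname{Re}z\ge0$,

$$\sqrt{\pi/2}-\Phi(z)=z^{-1}e^{-z^2/2}(1+o(1))\tag{7}$$

(Olver *et al*., 2010, formula 7.12.1).

## Appendix B. Proofs of the Lemmas

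### Gaussian Transform

**Proof of Lemma 1.** (a) The function $Y\mapsto\|Y-X\|^2$ on $\mathbb X$ has a nondegenerate minimum at $X$. The Morse lemma gives coordinates $v$ in which it equals $\|v\|^2$, and they are analytic if $\mathbb X$ is. Since $\mathbb X$ is embedded, $B_\varepsilon(X)=\{\|v\|<\varepsilon\}$ for small $\varepsilon$. In these coordinates the density of $\mu$ equals $p_\mu(X)$ at the origin. Integrate its Taylor expansion over the ball. The odd terms vanish, which gives (1), with convergence in the analytic case.

(b) The contribution to $u$ from outside a fixed small ball is exponentially small. Inside it, integrate by parts in the radius and use (1) together with

$$\int_0^\infty e^{-\varepsilon^2/(2t)}\,d(\varepsilon^n)=(2t)^{n/2}\,\Gamma(n/2+1).$$

(c) Write the Taylor expansion

$$\|f(x+v)-f(x)\|^2\sim v^Tgv+\sum_{n\ge3}R_n(v),$$

where $R_n$ is homogeneous of degree $n$ in $v$. Its coefficients are polynomials over $\mathbb Q$ in the derivatives of $f$. Since $p_\mu=w/\sqrt{\det g}$, Laplace's method identifies $w(x)u_j$ with the coefficient of $t^j$ in the formal expansion of

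$$\mathbb E\Bigl[w(x+\sqrt t\,v)\exp\Bigl(-\tfrac12\sum_{n\ge3}t^{n/2-1}R_n(v)\Bigr)\Bigr].$$

Here $v$ is centered Gaussian with covariance $g^{-1}$. Its moments are integer polynomials in the entries of $g^{-1}$. Multiplication by a power of $\det g$ clears the denominators. ∎

**Proof of Lemma 2.** The count is binomial with success probability $\pi_N=\mu(B_\varepsilon(X))\to0$. Its variance is asymptotic to $\Lambda_N=N\varepsilon^qV_qp_\mu(X)\to\infty$. By Lindeberg's theorem, $(N_\varepsilon(X)-N\pi_N)/\sqrt{\Lambda_N}$ is asymptotically standard normal. The statistic $Z_N(X)$ differs from it by the deterministic number $(N\pi_N-\Lambda_N)/\sqrt{\Lambda_N}$. So it has the same limit if and only if this number tends to zero. ∎

### Weighted Curves

**Proof of Lemma 3.** The volume element is $r(s)^2\,ds\,d\omega$. The squared distance between the points with parameters $(s,\omega)$ and $(\tilde s,\tilde\omega)$ is

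$$\|\Gamma(s)-\Gamma(\tilde s)\|^2+r(s)r(\tilde s)\|\omega-\tilde\omega\|^2.$$

By Archimedes' theorem, the cap $\{\|\omega-\tilde\omega\|^2<x\}$ has area $\pi x$ for $0\le x\le4$. Hence

$$\int_{S^2}e^{-a\|\omega-\tilde\omega\|^2/(2t)}d\tilde\omega=\frac{2\pi t}a\bigl(1-e^{-2a/t}\bigr).$$

Take $a=r(s)r(\tilde s)$. Up to an exponentially small error, the transform of the manifold is

$$\frac1{\sqrt{2\pi t}\;r(s)}\int e^{-\|\Gamma(s)-\Gamma(\tilde s)\|^2/(2t)}\,r(\tilde s)\,d\tilde s.$$

This is the transform of $(\Gamma,r)$. ∎

**Proof of Lemma 4.** Call a symmetric array of functions $(G_{ab})_{a,b\ge1}$ a *Leibniz array* if

$$G_{ab}'=G_{a+1,b}+G_{a,b+1}.\tag{8}$$

Any sequence of smooth functions $g_n$ is the diagonal of exactly one such array. Indeed, (8) is equivalent to

$$G_{a,a+1}=\tfrac12g_a',\qquad G_{a,b+1}=G_{ab}'-G_{a+1,b}\quad(b>a),$$

which is a recursion in $b-a$. It shows that $G_{ab}$ is a fixed linear combination of the functions $g_n^{(a+b-2n)}$ with $2n\le a+b$. When $a+b=2n$, the coefficient of $g_n$ is $(-1)^{n-a}$.

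The array $\langle\Gamma^{(a)},\Gamma^{(b)}\rangle$ is Leibniz, with $g_1=1$. The Taylor series of $\|\Gamma(s+h)-\Gamma(s)\|^2$ is

$$D(h)=\sum_{a,b\ge1}\frac{G_{ab}}{a!\,b!}h^{a+b}=h^2+\sum_{n\ge4}d_nh^n.\tag{9}$$

Give $g_n^{(i)}$ weight $2n-2+i$. Then $d_n$ has weight $n-2$, and the coefficient of $g_n$ in $d_{2n}$ is

$$\sum_{a=1}^{2n-1}\frac{(-1)^{n-a}}{a!\,(2n-a)!}=\frac{2(-1)^{n-1}}{(2n)!}.$$

Let $h(\varepsilon)=\varepsilon+\cdots$ be the formal solution of $D(h)=\varepsilon^2$. The endpoints of the ball have expansions $s+h(\pm\varepsilon)$. With $\rho_0=1$, integration of the density gives

$$2\varepsilon\Bigl(1+\sum_{j\ge1}b_j\varepsilon^{2j}\Bigr)=\sum_{i\ge0}\rho_i\,\frac{h(\varepsilon)^{i+1}-h(-\varepsilon)^{i+1}}{(i+1)!}.\tag{10}$$

Thus $b_j$ is a polynomial of weight $2j$ in the $d_n$ and $\rho_i$, in which $d_{2j+2}$ has coefficient $-1/2$. Consequently

$$b_j=\frac{(-1)^{j+1}}{(2j+2)!}\,(g_{j+1}-P_j),\tag{11}$$

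where $P_j$ is a polynomial of weight $2j$ in the $\rho_i$ and in $g_2,\dots,g_j$ and their derivatives. Define $F_{j+1}$ recursively by substituting $F_2,\dots,F_j$ for $g_2,\dots,g_j$ in $P_j$. For $j=1$, formula (10) gives $b_1=g_2/24+\rho_2/6$, so $F_2=-4\rho_2$. ∎

Formulas (9)–(11) are identities of formal series. They make sense for arbitrary functions $g_n$ with $g_1=1$, whether or not these come from a curve.

**Proof of Lemma 5.** Take $r=1+\delta e^s$ and $g_n=F_n$ for all $n$, so that every $b_j$ in (10) vanishes. We compute modulo $\delta^2$. Then $\rho_i=\delta e^s$ for $i\ge1$, and $F_n=-J_n\delta e^s$ for $n\ge2$. The Leibniz array has the form

$$G_{ab}=\mathbf 1_{\{a=b=1\}}+\delta C_{ab}e^s,$$

with constants $C_{ab}$, and $C_{nn}=-J_n$ for $n\ge2$. Put

$$C(x,y)=\sum_{a,b\ge1}C_{ab}\frac{x^{a-1}y^{b-1}}{(a-1)!\,(b-1)!},\qquad E(h)=\int_0^h\!\!\int_0^hC(x,y)\,dx\,dy.$$

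By (8), $(\partial_x+\partial_y)C=C$. Hence $C=e^{(x+y)/2}c(x-y)$ for an even series $c$. Shifting both variables by $h$ gives $E(-h)=e^{-h}E(h)$. Also $E'(h)=2e^h\int_0^he^{-v/2}c(v)\,dv$, and therefore

$$E''-E'=2e^{h/2}c.\tag{12}$$

At $s=0$, series (9) is $h^2+\delta E(h)$, so $h(\varepsilon)=\varepsilon-\delta E(\varepsilon)/(2\varepsilon)$. The terms of order $\delta$ in (10) give

$$E(\varepsilon)+E(-\varepsilon)=4\varepsilon(\sinh\varepsilon-\varepsilon).$$

It follows that $E(h)=e^{h/2}\psi(h)$, where

$$\psi(h)=4h\sinh(h/2)-2h^2\operatorname{sech}(h/2).$$

Let $\mathcal L=\frac14-\frac{d^2}{dh^2}$. Equation (12) reads $c=-\frac12\mathcal L\psi$. Applying $\partial_x\partial_y$ to $C$ replaces $c$ by $\mathcal Lc$, so $C_{nn}=\mathcal L^{n-1}c(0)$. Since $\mathcal L^2$ annihilates $h\sinh(h/2)$, we obtain for $n\ge2$

$$J_n=-\mathcal L^n\bigl[h^2\operatorname{sech}(h/2)\bigr](0).$$

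Write $\operatorname{sech}x=\sum_{i\ge0}(-1)^ie_ix^{2i}/(2i)!$. The secant numbers $e_i=1,1,5,61,\dots$ are positive and nondecreasing. Put $a_0=0$ and $a_i=2i(2i-1)e_{i-1}$ for $i\ge1$, so that $a_i$ is strictly increasing. The binomial expansion of $\mathcal L^n$ gives

$$J_n=4^{1-n}\sum_{i=0}^n\binom nia_i>0.$$

For example, $J_2=4$ and $J_3=12$. Finally, Pascal's rule gives

$$J_{n+1}=4^{-n}\sum_{i=0}^n\binom ni(a_i+a_{i+1})>\frac{J_n}2.\qquad∎$$

**Proof of Lemma 6.** First let $m=1$. Solve $r''=-4r^7$ with $r(0)=1$ and $r'(0)=0$, and put $\gamma(s)=\int_0^sr^4$. Then $r'^2+r^8=1$, so $\Gamma=(r,\gamma)$ has unit speed. Also $g_2=16r^6=F_2$, so $b_1\equiv0$. From

$$r=1-2s^2+\tfrac{14}3s^4+O(s^6),\qquad\gamma=s-\tfrac83s^3+\tfrac{128}{15}s^5+O(s^7)$$

we get, for $s>0$,

$$\|\Gamma(\pm s)-\Gamma(0)\|=s-\tfrac23s^3+\tfrac{38}{15}s^5+O(s^7),\qquad \tfrac12\int_{-s}^sr=s-\tfrac23s^3+\tfrac{14}{15}s^5+O(s^7).$$

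Hence $b_2(0)=-8/5$, and a short arc has strict order two.

Now let $m\ge2$. For a positive analytic function $r$, let $A_{ab}$ be the Leibniz array with diagonal $F_n$. Each $A_{ab}$ is a polynomial of weight $a+b-2$ in the $\rho_i$. For $\theta\ge0$, the array

$$A^\theta_{ab}=A_{ab}-\theta\,r^{(a)}r^{(b)}$$

is also Leibniz. Denote its leading $n\times n$ block by $A^\theta_{[n]}$. For $a=m+1$ and $a=m+2$, put

$$v_a=(A^\theta_{a1},\dots,A^\theta_{am})^T,\qquad S_a^\theta=A^\theta_{aa}-v_a^T\bigl(A^\theta_{[m]}\bigr)^{-1}v_a.$$

We seek $r$ such that, near $s=0$,

$$A^\theta_{[m]}\text{ is positive definite},\qquad S^\theta_{m+1}\equiv0,\qquad S^\theta_{m+2}\ne0.\tag{13}$$

*Step 1: conditions (13) produce a curve.* Let $\beta=(A^\theta_{[m]})^{-1}v_{m+1}$. Solve the linear equation

$$\gamma^{(m+1)}=\sum_{i=1}^m\beta_i\gamma^{(i)}$$

in $\mathbb R^m$, choosing $\gamma'(0),\dots,\gamma^{(m)}(0)$ with Gram matrix $A^\theta_{[m]}(0)$.

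Let $T$ be the companion matrix, with $T_{a,a+1}=1$ for $a<m$, last row $\beta^T$ and other entries zero. The Gram matrix $Q$ of $\gamma',\dots,\gamma^{(m)}$ satisfies $Q'=TQ+QT^T$. So does $A^\theta_{[m]}$, by (8), because $(TA^\theta_{[m]})_{ab}=A^\theta_{a+1,b}$ for $a,b\le m$. Hence $Q=A^\theta_{[m]}$. Since $S^\theta_{m+1}\equiv0$, we also have

$$\|\gamma^{(m+1)}\|^2=\beta^TA^\theta_{[m]}\beta=A^\theta_{m+1,m+1}.$$

The Leibniz arrays $\langle\gamma^{(a)},\gamma^{(b)}\rangle$ and $A^\theta_{ab}$ thus share their first $m+1$ diagonal entries. They therefore agree for $a+b\le2m+3$. In particular, the scalar products of $\gamma^{(m+2)}$ with the basis $\gamma',\dots,\gamma^{(m)}$ form the vector $v_{m+2}$. This gives

$$A^\theta_{m+2,m+2}-\|\gamma^{(m+2)}\|^2=S^\theta_{m+2}\ne0.$$

If $\theta=0$, take $\Gamma=\gamma$ with weight $r$. If $\theta>0$, take $\Gamma=(\sqrt\theta\,r,\gamma)$ with weight $\sqrt\theta\,r$, which has the same $\rho_i$ as $r$. In both cases $g_n\equiv F_n$ for $n\le m+1$, including $g_1=1$, and $g_{m+2}\ne F_{m+2}$. By Lemma 4, a short arc has strict order $m+1$.

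It remains to achieve (13) for $\theta=0$ and for some $\theta>0$.

*Step 2: the first two conditions for $\theta=0$.* We drop the superscript. For $n\ge2$, the variable $\rho_{2n-2}$ occurs in $A_{[n]}$ only in the last diagonal entry, where its coefficient is $-J_n\ne0$. So we can choose the initial values of $\rho_1,\dots,\rho_{2m-2}$ successively to make $A_{[2]},\dots,A_{[m]}$ positive definite at $s=0$. Fix these values and $r(0)=1$.

The quantity $S_{m+1}$ equals $-J_{m+1}\rho_{2m}$ plus a function of $\rho_1,\dots,\rho_{2m-1}$. Thus $S_{m+1}=0$ is an analytic differential equation of order $2m$ for $r$, solved for the highest derivative. It has a local solution for every initial value of

$$x=\rho_{2m-1}.$$

*Step 3: the third condition holds when this initial value is large.* We use the differential equation to express all quantities as polynomials in $x$. Their coefficients are rational functions of $\rho_1,\dots,\rho_{2m-2}$, regular where $A_{[m]}$ is positive definite. In this step, $O(x^i)$ denotes such a polynomial of degree at most $i$.

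Put

$$\sigma=\frac{\det A_{[m]}}{\det A_{[m-1]}}>0,\qquad y=-\frac{J_mx}\sigma,\qquad\eta=\frac{J_m}{4J_{m+1}}.$$

The last diagonal entry of $A_{[m]}^{-1}$ is $1/\sigma$. Moreover, $\sigma+J_m\rho_{2m-2}$ depends only on $\rho_1,\dots,\rho_{2m-3}$. Hence $\sigma'=\sigma y+O(1)$.

The last entry of $v_{m+1}$ is $\frac12F_m'=-\frac12J_mx+O(1)$, and its other entries are $O(1)$. Since $m\ge2$, no monomial of weight $2m$ contains $x^2$. The equation $S_{m+1}=0$ therefore gives

$$\rho_{2m}=\eta xy+O(x),\qquad\text{where}\quad\eta xy=-\frac{\sigma y^2}{4J_{m+1}}.$$

In particular, differentiation raises the degree in $x$ by at most one. We have $x'=\eta xy+O(x)$ and $y'=(\eta-1)y^2+O(x)$. Applying $\rho_{i+1}=\rho_i'+\rho_1\rho_i$ twice, we obtain

$$\rho_{2m+1}=\eta(2\eta-1)xy^2+O(x^2),\qquad\rho_{2m+2}=\eta(2\eta-1)(3\eta-2)xy^3+O(x^3).$$

Each $\rho_i$ has degree at most $\max(0,i-2m+2)$. It follows that a monomial of weight $w\ge2m-1$ with at least two factors has degree at most $w-2m+1$. Indeed, if just one factor has positive degree, its index is at most $w-1$. If two or more do, the total degree is at most $w-2(2m-2)\le w-2m+1$.

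Combining this with (3), we find

$$A_{m+2,m+2}=-J_{m+2}\rho_{2m+2}+O(x^3)=\frac{J_{m+2}}{4J_{m+1}}(1-2\eta)(2-3\eta)\,\sigma y^4+O(x^3),$$

$$A_{m+2,m}=\tfrac12F_m''-F_{m+1}=\bigl(J_{m+1}-\tfrac12J_m\bigr)\rho_{2m}+O(x)=-\frac{1-2\eta}4\,\sigma y^2+O(x).$$

The other entries of $v_{m+2}$ have weight at most $2m-1$, so they are $O(x)$. Hence

$$S_{m+2}=\frac{1-2\eta}{16}\left[\frac{4J_{m+2}}{J_{m+1}}(2-3\eta)-(1-2\eta)\right]\sigma y^4+O(x^3).$$

By Lemma 5, $0<\eta<1/2$ and $J_{m+2}/J_{m+1}>1/2$. The bracket therefore exceeds $3-4\eta>0$. So $S_{m+2}(0)>0$ when $x(0)$ is large, and (13) holds near $s=0$. This proves (b).

*Step 4: small positive $\theta$.* Keep the initial values $r(0),\dots,r^{(2m-1)}(0)$ just chosen. The terms of $S^\theta_{m+1}$ that depend on $\theta$ involve only derivatives of $r$ of order at most $2m-1$, because $m+1\le2m-1$. So $S^\theta_{m+1}=0$ is again an analytic equation solved for $r^{(2m)}$, and it depends analytically on $\theta$ near zero.

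The derivatives of its solution at $s=0$, up to order $2m+2$, are continuous in $\theta$. The first and third conditions in (13) are open, so they persist for small $\theta>0$. This proves (a). ∎

### Closed Curves

**Proof of Lemma 7.** We use screw lines in the sense of von Neumann and Schoenberg (1941). Take positive rational numbers $\xi_0,\dots,\xi_k$ and nonnegative weights $w_0,\dots,w_k$ with sum one. The curve

$$\Gamma(s)=\bigl(\sqrt{w_l}\,\xi_l^{-1}e^{\mathrm i\xi_ls}\bigr)_{l=0}^k\in\mathbb C^{k+1}=\mathbb R^{2k+2}$$

has unit speed. Its image is an orbit of an isometric circle action, so it is an embedded closed homogeneous curve. Its invariants are the constants

$$g_{j+1}=M_j=\sum_lw_l\xi_l^{2j}.$$

By Carathéodory's theorem, the vectors $(M_1,\dots,M_k)$ obtained in this way fill the convex hull $\mathcal K$ of

$$\{(\xi^2,\xi^4,\dots,\xi^{2k}):\xi\in\mathbb Q,\ \xi>0\}.$$

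For constant $g_n$ and constant density, formulas (9) and (10) become

$$D(h)=\sum_{j\ge0}\frac{2(-1)^jM_j}{(2j+2)!}h^{2j+2},\qquad h(\varepsilon)=\varepsilon\Bigl(1+\sum_{j\ge1}b_j\varepsilon^{2j}\Bigr),\tag{14}$$

with $M_0=1$. By (11) and Lemma 1(b), the resulting map $(M_1,\dots,M_k)\mapsto(u_1,\dots,u_k)$ is a triangular polynomial homeomorphism of $\mathbb R^k$.

Let $M_j^*$ be the numbers that correspond through (14) to

$$h(\varepsilon)=\int_0^\varepsilon e^{x^2/2}dx=-\mathrm i\,\Phi(\mathrm i\varepsilon).\tag{15}$$

For this series, $b_j=1/(2^jj!\,(2j+1))$. Hence $u_j=(2j-1)!!/(2^jj!)$, and these are the coefficients of $(1-t)^{-1/2}$. It therefore suffices to show that $M^*=(M_1^*,\dots,M_k^*)$ is an interior point of $\mathcal K$.

*Step 1: continuation of the inverse of $\Phi$.* Let $Y$ be the local inverse of $\Phi$ at zero, and put

$$\Omega=\mathbb C\setminus\{v\in\mathbb R:|v|\ge\sqrt{\pi/2}\}.$$

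Fix $\delta>0$ and consider the set of $z$ for which $\Phi(z)$ is at distance at least $\delta$ from both points $\pm\sqrt{\pi/2}$. By (7) and the oddness of $\Phi$, we have $|\Phi'(z)|\ge\delta|z|/2$ for all large $z$ in this set. Since $\Phi'$ has no zeros, $|\Phi'|$ has a positive lower bound on the whole set.

It follows that the lift under $\Phi$ of any polygonal path in $\Omega$ starting at zero has bounded speed. The lift cannot escape to infinity, so it extends over the whole path. As $\Omega$ is simply connected, the monodromy theorem extends $Y$ holomorphically to $\Omega$. The extension is odd and commutes with complex conjugation. It is injective because $\Phi(Y(v))=v$.

*Step 2: a positive representation.* Define $W(v^2)=Y(v)^2$. Then $W$ is holomorphic on $\mathbb C\setminus[\pi/2,\infty)$ and commutes with conjugation, with $W(0)=0$ and $W'(0)=1$. It is injective, since $Y(v)=\pm Y(\tilde v)$ implies $v=\pm\tilde v$.

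If $W(x)$ is real, then $W(x)=W(\bar x)$, so $x$ is real. Thus $\operatorname{Im}W$ has constant sign in the upper half-plane. The sign is positive because $W'(0)=1$. So (6) holds with a probability measure $\nu$ on $[0,2/\pi]$.

Inverting (15) gives

$$D(h)=-W(-h^2)=\int\frac{h^2}{1+\lambda h^2}\,d\nu(\lambda).$$

Comparison with (14) yields

$$M_j^*=\frac{(2j+2)!}2\int\lambda^jd\nu(\lambda)=\mathbb E\bigl[(\lambda\tau^2)^j\bigr].$$

Here $\lambda$ has law $\nu$, and $\tau$ is independent of $\lambda$ with density $\frac12\tau^2e^{-\tau}$ on $(0,\infty)$. Since $M_1^*=24b_1=4$, the measure $\nu$ is not concentrated at zero. Hence the law of $\lambda\tau^2$ has infinite support.

*Step 3: $M^*$ is interior to $\mathcal K$.* Suppose it is not. Then some nonconstant affine function is nonnegative on $\mathcal K$ and nonpositive at $M^*$. This gives a nonconstant polynomial $P$ of degree at most $k$ with $P(\xi^2)\ge0$ for all positive rational $\xi$, and with $\mathbb E\,P(\lambda\tau^2)\le0$.

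By continuity, $P\ge0$ on $[0,\infty)$. So the law of $\lambda\tau^2$ is supported on the finitely many zeros of $P$, which contradicts Step 2. ∎
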